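# Which Entropies Come from Counting? A Classification for Arbitrary Symmetries of the Balls and Superlogarithmically Many Bins

Claude

*Autonomous unpublished manuscript*

**Abstract**

The combinatorial argument for maximizing the generalized relative entropy counts allocations of $n$ balls to columns of bins, and distinguishes the orders in which the balls arrive. We determine what the argument yields when allocations are identified under an arbitrary group of permutations of the balls. Suppose that there are boundedly many columns, of comparable sizes, each with many more than $\ln n$ bins. Then for every group, the logarithm of the number of realizations of a count vector is, up to an explicit normalization and an error $o(n)$, the entropy of a mixture of ideal Bose gases of 'molecules'. All these entropies are concave, all of them occur, and the scale $\ln n$ is sharp. When each column has at least a constant times $n$ bins, we reduce the count, to within a constant factor, to that for a subgroup determined by the 3-cycles. We also show that no choice of groups gives the I-divergence, or any $\alpha,\beta$-divergence, the concentration property in all problems with unknown total.

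# 1 Introduction

Jaynes [Jay82] justified entropy maximization by counting: most of the ways to realize a set of constraints give nearly the maximum entropy vector. Oikonomou and Grünwald [OG16] gave explicit bounds for this concentration. Oikonomou [Oik17], [Oik24] extended it to count vectors of unknown total, where the function to maximize is the generalized relative entropy $G(x\|\mu)$. Following Csiszár [Csi96], §3 of [Oik24] also holds that the I-divergence and its generalizations have no such justification.

The argument needs no probabilities, but it does need a decision on when two allocations are the same. In [Oik24] the balls are called indistinguishable, yet their order is counted. If the order is ignored one gets the Bose–Einstein entropy instead. Between these extremes lie as many conventions as there are permutation groups. To know what counting can justify, we need the list of all the entropies they produce. We find this list, provided that the columns are boundedly many, have comparable sizes, and have many more than $\ln n$ bins each.

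In §2 we describe the setting and introduce the *molecular entropies*, of which $G$ is the simplest. In §3 we prove the statement about I-divergence, for every group. §4 contains two results for problems of a fixed size. Theorem 4.1 replaces any group by a product of wreath products, and Theorem 4.2 is much more precise when the bins are numerous. The classification is Theorem 5.1 in §5, which also shows that the scale $\ln n$ cannot be lowered. §6 gives examples. The limit in which the bins stay fixed while $n$ grows is *not* classified here, and Example 6.2 shows that it behaves differently.

Earlier work on combinatorial entropies treats particular counting schemes; see [Niv09], [Kor26]. Pólya's theorem [Pól37] covers every group, but it requires the cycle index, and we know of no previous asymptotic evaluation valid for all groups. The closest results restrict the group:

- Cameron [Cam86] showed that under a primitive group other than $A_n$ and $S_n$, almost all subsets have trivial stabilizer.
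- Babai and Pyber [BP94] bounded the number of orbits on subsets from below, in the absence of large alternating composition factors.
- Kempe, Pyber and Shalev [KPS07] bounded the number of elements of given support size in groups of sufficiently large minimal degree.

Our two structure theorems have infinite counterparts, in the classification of groups of polynomial profile by Falque and Thiéry [FT20] and in Vershik's signed Young subgroups [Ver12]. The classification of finite simple groups enters our proofs once, through a theorem of Maróti [Mar02].

# 2 Realizations and molecular entropies

**Notation.** There are $m$ columns with $\mu_1,\dots,\mu_m$ bins, and $\mu$ is the 'prior'. We put
$$r\triangleq\sum_i\mu_i,\qquad M\triangleq\min_i\mu_i,\qquad \psi\triangleq\mu/r .$$
A density vector is a non-negative vector with sum 1, and $D$ is the ordinary relative entropy. For $x\geqslant0$ with sum $s$ and density $\chi=x/s$, the function of [Oik24] is $G(x\|\mu)=s\ln r-sD(\chi\|\psi)$. The letter $C$ denotes absolute constants.

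## 2.1 Combinatorial setting

An allocation is a map $\sigma$ from the balls $\{1,\dots,n\}$ to the bins. Its count vector $\nu$ lists the numbers of balls in the columns. A *realization* is a class of allocations that we regard as the same. Two requirements fix the form of these classes.

**Proposition 2.1.** *Fix $n$, and suppose that for every finite set of bins the allocations are partitioned into classes, so that*

1. *allocations in the same class put the same number of balls in each bin, and*
2. *every map from one set of bins to another carries each class onto a class.*

*Then there is a group $\Gamma\leqslant S_n$ such that the class of each $\sigma$ is $\sigma\Gamma$. Conversely, every group gives such partitions.*

This is an elementary case of the correspondence between species and analytic functors [Joy86]. All proofs are in the Appendices.

We write $\#^\Gamma_\mu\nu$ for the number of $\Gamma$-orbits of allocations with count vector $\nu$. For the trivial group this is the number $\#_\mu\nu=\binom{n}{\nu_1,\dots,\nu_m}\prod_i\mu_i^{\nu_i}$ of [Oik24].

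**Example 2.2.** Let the balls be four trips, with $\mu=(1,1)$ and $\nu=(2,2)$. If the trips are ordered there are 6 realizations. If they are the outward and return trips of two anonymous travellers there are 4. If we also ignore which trip is the outward one there are 2, and with $\Gamma=S_4$ there is 1.

A traveller here is an instance of a *molecule*. Take $b$ disjoint sets of $k$ balls each, and a group $N\leqslant S_k$. The wreath product $N\wr S_b$ permutes these molecules freely and applies $N$ independently within each. We call this a *species*. A *molecular group* is a direct product $\prod_jN_j\wr S_{b_j}$ of species on disjoint sets of balls, fixing any remaining balls.

## 2.2 Definition and basic properties

The *composition* of a molecule of size $k$ is its count vector $a\in\mathbb N^m$. Put
$$\psi_a\triangleq\binom{k}{a_1,\dots,a_m}\prod_i\psi_i^{a_i},\qquad \omega(t)\triangleq\int_0^1\ln(1+ut)\,du .$$
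For $\rho\geqslant0$, a density $\zeta$ on the compositions and a density $\chi$ on the columns, define
$$S_{k,\rho}(\zeta)\triangleq\sum_a\zeta_a\left(\ln\frac{\psi_a}{\zeta_a}+\omega\Big(\frac{\rho\zeta_a}{\psi_a}\Big)\right),\qquad
\Phi_{k,\rho}(\chi)\triangleq\frac1k\max\Big\{S_{k,\rho}(\zeta):\sum_a\zeta_aa=k\chi\Big\}. \tag{2.1}$$
Up to a constant, $\Phi_{k,\rho}$ is the entropy per ball of a Bose gas of $k$-ball molecules, with $\rho$ molecules per available state.

A *molecular entropy* is a finite mixture of these. It is specified by triples $(w_j,k_j,\rho_j)$ with $w_j\geqslant0$ and $\sum_jw_j=1$:
$$\Phi(\chi)\triangleq\max\Big\{\sum_jw_j\Phi_{k_j,\rho_j}(\chi^j):\sum_jw_j\chi^j=\chi\Big\},\qquad G_\Phi(x\|\mu)\triangleq s\ln r+s\,\Phi(\chi). \tag{2.2}$$
The maximum is over density vectors $\chi^j$.

**Proposition 2.3.**

1. *Every molecular entropy is concave.*
2. *$0\leqslant\Phi_{k,\rho}(\chi)+D(\chi\|\psi)\leqslant\rho\,(r/M)^k$. In particular, $G_\Phi=G$ if all $\rho_j$ are 0.*

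# 3 Relationship to I-divergence

When the total is unknown we need a group $\Gamma_n\leqslant S_n$ for each $n$. We assume no relation among these groups.

Consider one column of $r$ bins, with $n$ constrained to an interval. The I-divergence $n\ln(n/r)-n+r$ is minimized at the point of the interval nearest to $r$. So is every $\alpha,\beta$-divergence of [CCA11]. In both families of problems below, this point is the left endpoint once the problem is large.

**Proposition 3.1.** *For every sequence of groups $\Gamma_n$:*

1. *(Prior fixed.) For every $r$ there are infinitely many integers $c$ such that fewer than half of the realizations with $c\leqslant n\leqslant4c$ have $n<2c$.*
2. *(Prior scaled with the data.) There is an integer $A\geqslant4$ such that, for infinitely many $r$, fewer than half of the realizations with $r\leqslant n\leqslant Ar$ have $n\leqslant2r$.*

So none of these divergences has the concentration property in all problems, under either scaling. This does not exclude agreement in a restricted range. For example, with $\Gamma=S_n$, $m$ fixed and $M/n\to\infty$, the number $\ln\#^\Gamma_\mu\nu$ is $r$ minus the I-divergence of $\nu$ from $\mu$, up to $o(n)$.

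# 4 Reduction to molecular groups

The results of this section hold for any number of columns, and depend on the prior only through $M$.

**Theorem 4.1.** *Let $n\geqslant3$, $\ell\triangleq\lceil\ln n\rceil$ and $h\triangleq\lfloor M/\ell\rfloor$, and assume $h\geqslant16$. For every $\Gamma\leqslant S_n$ there is a molecular group $\Gamma^*=\prod_jN_j\wr S_{b_j}\leqslant S_n$, depending only on $\Gamma$ and $M$, such that for every $\nu$ with sum $n$*
$$\left|\ln\frac{|\Gamma|\,\#^\Gamma_\mu\nu}{|\Gamma^*|\,\#^{\Gamma^*}_\mu\nu}\right|\leqslant Cn\,\frac{\ln h}{\sqrt h}. \tag{4.1}$$
*Its molecules have sizes $k_j<\ell$, and $b_j\geqslant\frac12\ell h^{k_j/2}$.*

So when $h$ is large, the only symmetries that favor one count vector over another are free exchanges among many small molecules. The rest of the group divides all the counts by nearly the same number.

With more bins the error can be made far smaller. Let $\Lambda_1,\Lambda_2,\dots$ be the orbits, singletons included, of the subgroup generated by the 3-cycles in $\Gamma$. That subgroup is $\prod_j\operatorname{Alt}(\Lambda_j)$. Let $\Gamma_0$ consist of the elements of $\Gamma$ that preserve every $\Lambda_j$, so that $\prod_j\operatorname{Alt}(\Lambda_j)\leqslant\Gamma_0\leqslant\prod_j\operatorname{Sym}(\Lambda_j)$.

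**Theorem 4.2.** *If $M\geqslant33$, then for every $\Gamma\leqslant S_n$ and every $\nu$ with sum $n$,*
$$1\leqslant\frac{|\Gamma|\,\#^\Gamma_\mu\nu}{|\Gamma_0|\,\#^{\Gamma_0}_\mu\nu}\leqslant\exp\left(C\Big(\frac nM+\frac{n^2}{M^2}\Big)\right). \tag{4.2}$$

The right side is bounded when $n/M$ is. If $\Gamma$ has no 3-cycle then $\Gamma_0$ is trivial. In that case every concentration bound for ordered allocations with a given total also holds for $\Gamma$, up to this factor.

# 5 Large problems: classification and concentration

We can now state the main result. The condition $M\geqslant\gamma r$ says that there are at most $1/\gamma$ columns and that their sizes are comparable.

**Theorem 5.1.**

1. *For all $\gamma,\varepsilon>0$ there is a $K$ with the following property. Let $n\geqslant K$, $M\geqslant\gamma r$ and $M\geqslant K\ln n$. Then for every $\Gamma\leqslant S_n$ there is a molecular entropy $\Phi$ such that*
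$$\big|\ln\#^\Gamma_\mu\nu+\ln|\Gamma|-G_\Phi(\nu\|\mu)\big|\leqslant\varepsilon n\quad\text{for all }\nu\text{ with sum }n. \tag{5.1}$$
*If also $M^{d+1}\geqslant Kn$ for a given integer $d\geqslant1$, with $K$ now depending on $d$ as well, we may take all $k_j\leqslant d$.*

2. *Every molecular entropy occurs. Given its parameters and a rational density $\psi>0$, there is a sequence of instances $(n,\Gamma,\mu)$ with $\mu/r=\psi$, $n\to\infty$ and $M/\ln n\to\infty$, along which (5.1) holds with this $\Phi$ and with $\varepsilon\to0$.*

3. *The scale $\ln n$ is sharp. Let $\psi=(\frac13,\frac23)$. For every $K$ there are $\varepsilon>0$ and instances with $M\geqslant K\ln n$ and $n$ arbitrarily large, for which no molecular entropy satisfies (5.1).*

In the range of part 1, therefore, the coefficients in Pólya's theorem are log-concave up to $e^{\varepsilon n}$ for every group.

Concentration around the maximum value follows, also when the total is unknown.

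**Corollary 5.2.** *Let $\gamma,\varepsilon,K$ be as in Theorem 5.1(1), with $K\leqslant n_1\leqslant n_2$ and $M\geqslant\max(\gamma r,K\ln n_2)$. For $n_1\leqslant n\leqslant n_2$ let $\Gamma_n\leqslant S_n$ be arbitrary, with molecular entropy $\Phi_n$, and put $F(\nu)\triangleq G_{\Phi_n}(\nu\|\mu)-\ln|\Gamma_n|$ for $\nu$ with sum $n$.*

*Let $\nu^*$ maximize $F$ over any non-empty set of count vectors with sums in $[n_1,n_2]$. Let $\mathcal B$ be the subset on which $F<F(\nu^*)-3\varepsilon n_2$. Then $\nu^*$ has at least $e^{\varepsilon n_2}/(n_2+1)^m$ times as many realizations as all of $\mathcal B$.*

# 6 Examples

**Example 6.1.** The group $S_2\wr S_{n/2}$ has no 3-cycle. With one column, its realizations are the multisets of $n/2$ unordered pairs of bins. The ratio in (4.2) is then
$$\prod_{0\leqslant i<n/2}\Big(1+\frac1M+\frac{2i}{M^2}\Big).$$
So for $M\geqslant\sqrt n$ the exponent in Theorem 4.2 has the right order.

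When $M$ is of order $\sqrt n$, pairs change the entropy itself. Take the anonymous travellers of Example 2.2, with two equal columns and $r^2=n/2$. This is one species with $k=2$ and $\rho=1$. The fraction of the realizations that have all balls in the first column is $e^{-cn+o(n)}$ with $c\approx0.380$. For ordered allocations, $c=\ln2\approx0.693$.

**Example 6.2.** With a fixed prior even concavity can fail. Let $\mu=(1,1)$, and group $n=2b$ balls in pairs, where $4$ divides $b$. Let $\Gamma$ be generated by the rows of a random binary $d\times b$ matrix with $d=b/4$, each row saying which pairs to transpose.

Fix the set $T$ of pairs that are split between the two bins, and fix the bins of the other pairs. The number of orbits is then the size of the kernel of the $d\times|T|$ submatrix. This is at least $\frac12(1+2^{|T|-d})$, and has expectation at most $1+2^{|T|-d}$.

Let $u_\nu$ be the coefficient of $z^{\nu_1}$ in $(1+z+z^2)^b+2^{-d}(1+z)^{2b}$. Summing the bounds above, we find that some matrix gives $u_\nu/2\leqslant\#^\Gamma_\mu\nu\leqslant(n+1)u_\nu$ for all $\nu$.

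So the entropy is the larger of two smooth concave functions. The first is larger near the endpoints, and the second at the center, since $2^{7/4}>3$. Their slopes agree only where $(1+2z)/(1+z+z^2)=2/(1+z)$, i.e. at the center $z=1$. Hence the entropy has convex corners where they cross.

# 7 Conclusion

For boundedly many columns of comparable, superlogarithmic size, the entropies that arise from counting up to symmetry are exactly the molecular ones and their limits. The generalized relative entropy is their dilute case. When $M=O(\ln n)$ there are further entropies, by Theorem 5.1(3) and Example 6.2. Their classification, which includes the fixed-prior scaling of [Oik24], remains open.

# Appendix A Proofs

Theorems 4.1 and 4.2 are proved in Appendix B, which does not depend on this one. Here we use the function
$$f(x,s)\triangleq x\ln(1+s/x)+s\ln(1+x/s),\qquad f(0,s)\triangleq0 .$$
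It is homogeneous of degree 1. It is increasing and strictly concave in $x$, with infinite slope at $0$. For $\rho>0$, direct substitution gives
$$S_{k,\rho}(\zeta)=\sum_af(\zeta_a,\psi_a/\rho)+\ln\rho-1. \tag{A.1}$$

**Proof of Proposition 2.1**

Take $\{1,\dots,n\}$ as the set of bins, and let $\Gamma$ be the class of the identity. By condition 1 it consists of permutations. Any allocation $\sigma$ is a map defined on this set of bins, so by condition 2 its class is $\sigma\Gamma$. For $g\in\Gamma$ this gives $g\Gamma=\Gamma$, so $\Gamma$ is a group. The converse is immediate.

**Proof of Proposition 2.3**

By (A.1), or directly if $\rho=0$, the function $S_{k,\rho}$ is concave. The maximizations in (2.1) and (2.2) preserve concavity.

Define $\chi_a$ from $\chi$ as $\psi_a$ was defined from $\psi$. Every $\zeta$ feasible in (2.1) satisfies
$$S_{k,0}(\zeta)=-kD(\chi\|\psi)-\sum_a\zeta_a\ln(\zeta_a/\chi_a),$$
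and $\zeta_a=\chi_a$ is feasible. So $\Phi_{k,0}=-D(\cdot\|\psi)$. Part 2 follows from $0\leqslant\omega(t)\leqslant t$ and $\psi_a\geqslant(M/r)^k$.

**Proof of Proposition 3.1**

Let $R_n(r)\geqslant1$ be the number of realizations with $n$ balls and $r$ bins.

1. Put $u(c)=\sum_{c\leqslant n<2c}R_n(r)$. If the claim fails, then $u(2c)\leqslant u(c)$ for all large $c$. This contradicts $u(c)\geqslant c$.

2. Put $v(r)=\sum_{n\leqslant2r}R_n(r)$. If the claim fails, then for every $A\geqslant4$ we have $\sum_{n\leqslant Ar}R_n(r)\leqslant2v(r)$ for all large $r$.

   Burnside's lemma gives $R_n(2r)\leqslant2^nR_n(r)$. Taking $A=4$, we get $v(2r)\leqslant2^{4r+1}v(r)$ for large $r$. So there is a constant $B$ with $v(r)\leqslant e^{Br}$ whenever $r$ is a power of 2.

   But $R_{Ar}(r)\geqslant A^{r-1}$, since each of the first $r-1$ bins may hold from 1 to $A$ balls. This is a contradiction when $\ln A>B$.

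**Proof of Theorem 5.1, parts 1 and 2**

We first prove a continuity estimate. If $M\geqslant\gamma r$, and $\nu,\nu'$ have sum $n$ with $\|\nu-\nu'\|_1=2t$, then for every group
$$\#^\Gamma_\mu\nu'\leqslant\binom nt\big(m\lceil1/\gamma\rceil\big)^t\,\#^\Gamma_\mu\nu. \tag{A.2}$$
To see this, fix for each ordered pair of columns a map from the bins of the first to those of the second, with fibers of size at most $\lceil1/\gamma\rceil$. In one representative of each realization of $\nu'$, move $t$ balls by these maps so as to reach $\nu$. Any realization sent to the orbit of a given $\sigma$ contains an allocation obtained from $\sigma$ by undoing $t$ such moves. Counting these allocations gives (A.2).

**Lemma A.1.** *Fix $\gamma>0$. Consider a sequence of molecular groups with $n\to\infty$, $M\to\infty$, $M\geqslant\gamma r$, and*
$$\max_j\frac{k_j}M\to0,\qquad \max_j\frac{(k_j+1)^m\ln(rb_j)}{b_j}\to0. \tag{A.3}$$
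*Then (5.1) holds with $\varepsilon\to0$, where $w_j=k_jb_j/n$ and $\rho_j=b_j|N_j|/r^{k_j}$, and the fixed balls form one more component, with $k=1$ and $\rho=0$.*

*Proof.* First take a single species $H=N\wr S_b$. There are $T\leqslant(k+1)^m$ compositions, and a molecule of composition $a$ has $s_a\triangleq\#^N_\mu a\in[1,r^k]$ states. A realization is a multiset of $b$ states, so
$$\#^H_\mu\nu=\sum\prod_a\binom{s_a+b_a-1}{b_a}, \tag{A.4}$$
summed over non-negative integers with $\sum_ab_a=b$ and $\sum_ab_aa=\nu$. There are at most $(b+1)^T$ terms. We use three estimates.

- The standard bounds on binomial coefficients give $0\leqslant f(x,s)-\ln\binom{s+x-1}{x}\leqslant2\ln(s+x+1)$ for integers $x\geqslant0$, $s\geqslant1$.
- By (B.1) and (B.3) below, $s_a$ lies between $\#_\mu a/|N|=b\psi_a/\rho$ and $e^{k^2/M}$ times this number. Since $0\leqslant s\,\partial f/\partial s\leqslant x$, replacing each $s_a$ by $b\psi_a/\rho$ changes $\sum_af(b_a,s_a)$ by at most $bk^2/M$.
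- By concavity, changing $x$ by at most 1 changes $f(x,s)$ by at most $f(1,s)\leqslant1+\ln(1+s)$.

Also $\ln|H|=kb\ln r+b(\ln\rho-1)+O(\ln b)$. By (A.1) and (A.3), the logarithm of $|H|$ times a term of (A.4) is therefore
$$kb\ln r+b\,S_{k,\rho}(\zeta)+o(kb)$$
for any density $\zeta$ with $|b\zeta_a-b_a|\leqslant1$ for all $a$. The error is uniform over the species. This has two consequences:

(a) For every $\nu$, $\ \ln(|H|\#^H_\mu\nu)\leqslant kb\big(\ln r+\Phi_{k,\rho}(\nu/kb)+o(1)\big)$.

(b) For every density $\chi$ there is a $\nu'$ with $\|\nu'-kb\chi\|_1\leqslant kT=o(kb)$ and $\ln(|H|\#^H_\mu\nu')\geqslant kb\big(\ln r+\Phi_{k,\rho}(\chi)-o(1)\big)$.

For (b), round $b\zeta$ to integers with sum $b$, where $\zeta$ is optimal in (2.1). For the fixed balls, Stirling's formula gives both statements with errors $O(\ln n)$, the constant depending on $\gamma$.

For the whole group, $\#^\Gamma_\mu\nu$ is a sum over the ways of dividing $\nu$ among the components, of the product of their counts. If the components have $n_j$ balls, there are at most $\prod_j(n_j+1)^m$ ways. This is $e^{o(n)}$, because $\min_jb_j\to\infty$. So (a) gives the upper bound in (5.1).

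For the lower bound, apply (b) to the optimal $\chi^j$ in (2.2), with $\chi=\nu/n$. This gives the required number of realizations to some $\nu'$ with $\|\nu'-\nu\|_1=o(n)$. Now apply (A.2). ∎

For part 1, it suffices to treat an arbitrary sequence of instances with $n\to\infty$, $M\geqslant\gamma r$ and $M/\ln n\to\infty$. Then $h\to\infty$ in Theorem 4.1, and the right side of (4.1) is $o(n)$. The groups $\Gamma^*$ satisfy (A.3), since
$$k_j/M\leqslant1/h,\qquad r\leqslant2h\ell/\gamma,\qquad b_j\geqslant\tfrac12\ell h^{k_j/2}.$$
Lemma A.1 now gives (5.1).

If $k_j>d$, then
$$\rho_j(r/M)^{k_j}\leqslant n\,k_j!/M^{k_j}\leqslant n\,(d+1)!/M^{d+1}.$$
When $M^{d+1}/n\to\infty$, Proposition 2.3(2) lets us replace all such components by $\Phi_{1,0}$.

For part 2, let $r\to\infty$ with $r\psi$ integral, and put $n=r^{1+\max_jk_j}$. For each $j$ with $\rho_j>0$, take $b_j=\lceil\rho_jr^{k_j}\rceil$ and $N_j$ trivial, and use $\lfloor w_jn/(k_jb_j)\rfloor$ copies of this species. Leave the other balls fixed. Lemma A.1 applies. By concavity, identical components can be merged, and the resulting parameters tend to the given ones.

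It remains to see that $\Phi$ is continuous in these parameters, uniformly in $\chi$. Put
$$L_{k,\rho}(\theta)\triangleq\max_\chi\big(\Phi_{k,\rho}(\chi)+\theta\cdot\chi\big).$$
The corresponding transform of $\Phi$ is $\sum_jw_jL_{k_j,\rho_j}$. By concave duality,
$$\Phi(\chi)=\inf_\theta\Big(\sum_jw_jL_{k_j,\rho_j}(\theta)-\theta\cdot\chi\Big).$$
Each $L_{k,\rho}(\theta)-\max_i\theta_i$ is bounded in $\theta$, and is continuous in $\rho$ uniformly in $\theta$. The continuity of $\Phi$ follows.

**Proof of Theorem 5.1, part 3**

Here $m=2$, so there are $k+1$ compositions. Write $\theta_{\max}=\max_i\theta_i$ and $L_0(\theta)=\ln\sum_i\psi_ie^{\theta_i}$. For $u_a>0$ and real $v_a$,
$$0\leqslant\max_\zeta\sum_a\big(f(\zeta_a,u_a)+\zeta_av_a\big)-\max_a\big(\ln(1+u_a)+v_a\big)\leqslant1+\ln(k+1). \tag{A.5}$$
A point mass gives the lower bound. The upper bound follows from $f(x,u)\leqslant x\ln((1+u)/x)+x$ for $x\leqslant1$.

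*Limits of the transforms.* Normalize the $L_{k,\rho}$ to vanish at $0$. They are uniformly Lipschitz, so their closure $\mathcal L$ under locally uniform convergence is compact. By (A.1) and (A.5), up to an additive constant,
$$L_{k,\rho}(\theta)=\max\big(L_0(\theta),\ \theta_{\max}+k^{-1}\ln\rho\big)+O\big(k^{-1}\ln(k+1)\big).$$
For fixed $k$ and $\rho\to\infty$, (A.1) shows that the limit is $\theta_{\max}$. So each member of $\mathcal L$ is either some $L_{k,\rho}$ or of the form $\max(L_0,\theta_{\max}-c)$ with $c\in[0,\infty]$.

For every $L\in\mathcal L$, the function $t\mapsto L(t,0)-t$ is non-increasing. For $L_{k,\rho}$ it is strictly decreasing, because the optimal $\zeta$ has full support and so the optimal $\chi_2$ is positive.

*The groups.* Fix a small rational $\rho>0$, and put
$$B(\chi)\triangleq\sum_if(\chi_i,\psi_i/\rho)=\Phi_{1,\rho}(\chi)+1-\ln\rho .$$
This is positive and has its unique maximum at $\psi$. Choose $\tau$ with $B(1,0)<\tau<B(\psi)$. Let $r\to\infty$ with $r\psi$ and $k=\rho r$ integral, and take
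$$b=\lceil e^{\tau k}\rceil,\qquad n=kb,\qquad\Gamma=S_k\wr S_b .$$
Then $\ln n\sim\tau k<f(\rho,1)\,r$. So $M\geqslant K\ln n$ eventually, if $\rho$ is small enough.

In (A.4) we now have $\ln s_a=kB(a/k)+o(k)$. Applying (A.5) with $u_a=s_a/b$ and $v_a=\theta\cdot a$ gives
$$\frac1n\ln\sum_\nu\#^\Gamma_\mu\nu\;e^{\theta\cdot\nu}\ \longrightarrow\ L^\dagger(\theta)\triangleq\max\Big(\max_\chi\big(B(\chi)+\theta\cdot\chi\big)-\tau,\ \theta_{\max}\Big).$$
The first expression is the larger near $\theta=0$. The second is the larger at $\theta=(t,0)$ for large $t$.

*The contradiction.* Suppose that along a subsequence (5.1) holds with molecular entropies $\Phi_n$ and $\varepsilon\to0$. By (A.2), the values of $\Phi_n$ at adjacent points $\nu/n$ differ by $o(1)$. Since $\Phi_n$ is concave, its transform can be computed on these points with error $o(1)$. By weak compactness, $L^\dagger$ is then a constant plus $\int L\,d\pi(L)$, for a probability measure $\pi$ on $\mathcal L$.

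Now $L^\dagger(t,0)-t$ is eventually constant. So $\pi$ is carried by the functions $\max(L_0,\theta_{\max}-c)$, and $L^\dagger-L_0$ is a function of $\theta_{\max}-L_0$ alone.

On the other hand, the Hessian of $B$ at $\psi$ is diagonal, with entries $-1/((1+\rho)\psi_i)$. Hence near $0$,
$$L^\dagger(\theta)-L_0(\theta)=\text{const}+\tfrac\rho2\operatorname{Var}_\psi\theta+O(\|\theta\|^3).$$
For small $t>0$, the function $\theta_{\max}-L_0$ takes the same value at $(t,0)$ and at a point $(0,t')$ with $t'=2t+O(t^2)$. The variances at these points are $2t^2/9$ and $8t^2/9+O(t^3)$. This is a contradiction.

**Proof of Corollary 5.2**

By (5.1), $\nu^*$ has at least $e^{F(\nu^*)-\varepsilon n_2}$ realizations, and each member of $\mathcal B$ has at most $e^{F(\nu^*)-2\varepsilon n_2}$. The set $\mathcal B$ has at most $(n_2+1)^m$ members.

# Appendix B Proofs of Theorems 4.1 and 4.2

## B.1 Stabilizers

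Fix an assignment $\kappa$ of the balls to columns. Let $\sigma$ put each ball independently in a uniformly random bin of its column. For a group $H$ of permutations of the balls, let $H_\sigma$ be the stabilizer of $\sigma$, and put $Z(H)=Z_\kappa(H)\triangleq\mathbb E|H_\sigma|$. The orbit-stabilizer theorem gives
$$|H|\,\#^H_\mu\nu=\prod_i\mu_i^{\nu_i}\sum_\kappa Z_\kappa(H), \tag{B.1}$$
summed over the $\kappa$ with count vector $\nu$. So it suffices to compare the values of $Z$, for each $\kappa$. The groups we construct will not depend on $\kappa$.

For an $H$-invariant set $U$, write $H^U$ for the group induced on $U$, and $H_{(U)}$ for the pointwise stabilizer of $U$. For a subgroup $H'\leqslant H$ we have
$$Z(H')\leqslant Z(H)\leqslant[H:H']\,Z(H'),\qquad Z(H)\leqslant Z(H^U)\,Z(H_{(U)}). \tag{B.2}$$
The last inequality holds because $|H_\sigma|\leqslant|(H^U)_\sigma|\,|(H_{(U)})_\sigma|$, and the two factors depend on disjoint sets of balls.

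Let $\operatorname{len}g$ be the degree of the permutation $g$ minus its number of cycles. It is at least half the number of points that $g$ moves. We have
$$1\leqslant Z(H)\leqslant\sum_{g\in H}M^{-\operatorname{len}g},\qquad\sum_{g\in S_b}q^{\operatorname{len}g}=\prod_{0\leqslant i<b}(1+iq)\leqslant e^{b^2q}. \tag{B.3}$$
The upper bound on $Z(H)$ is an equality when there is one column. It follows that a group on $u$ balls whose orbits have size at most $\ell$ has $Z\leqslant e^{u\ell/M}$.

The next lemma bounds what is gained by permuting whole sets of balls, whatever the group does inside them. For $1\leqslant i\leqslant M$ put $q_i\triangleq\lfloor M/i\rfloor^{-i}$.

**Lemma B.1.** *Let $H$ permute a family of disjoint sets of balls, and let $H_0$ be the subgroup that preserves each set. To each set $U$ assign a number $q(U)=q_i$ with $i\leqslant\min(|U|,M)$, the same number to sets in the same orbit. Then*
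$$Z(H)\leqslant Z(H_0)\sum_{\bar g\in H/H_0}\ \prod_{c}q(c)^{|c|-1},$$
*where $c$ runs over the cycles of $\bar g$ on the family, and $q(c)$ is the common value of $q$ on $c$.*

*Proof.* Let $\sigma[U]$ be the multiset of bins occupied by $U$. The group $H_\sigma/(H_0)_\sigma$ embeds in the set of $\bar g$ for which $\sigma[U]$ is constant along every cycle.

Reweight the law of $\sigma$ by $|(H_0)_\sigma|/Z(H_0)$. It suffices to show that under this law, given $\sigma$ outside $U$, any multiset $\eta$ has probability at most $q_i$ of being $\sigma[U]$. Indeed, we can then apply this bound successively to all the sets but one in each cycle.

Let $X$ be the set of allocations of $U$ that agree with $\kappa$, and $X_\eta$ the subset with multiset $\eta$. Let $P$ be the group induced on $U$ by those elements of $H_0$ that preserve $\kappa$ and preserve $\sigma$ outside $U$. The conditional law on $X$ is proportional to the size of the stabilizer in $P$. So the probability in question is the fraction of the $P$-orbits on $X$ that lie in $X_\eta$. We may assume that $X_\eta$ is not empty.

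*Case 1: $\eta$ has at least $i$ distinct bins.* An element $g\in P$ with a fixed point in $X_\eta$ has at least $i$ cycles. A uniformly random fixed point of $g$ in $X$ assigns independent bins to the cycles. Reveal the bins of all but $i$ cycles. For the result to be $\eta$, the remaining multiset must have at most $i$ distinct bins, and each remaining cycle must take one of them. This has probability at most $(i/M)^i\leqslant q_i$. Burnside's lemma gives the claim.

*Case 2: $\eta$ has fewer than $i$ distinct bins.* Let their multiplicities be $e_t$. Choose integers $1\leqslant e'_t\leqslant e_t$ with sum $i$, and put $u=\lfloor M/i\rfloor$. Choose disjoint sets $V_t$ of $ue'_t$ bins, with $V_t$ in the column of the $t$th bin.

Form a multiset $\eta'$ by taking any multiset of size $e_t$ from each $V_t$. Collapsing each $V_t$ to the $t$th bin maps $X_{\eta'}$ onto $X_\eta$ and commutes with $P$. So $X_{\eta'}$ has at least as many orbits as $X_\eta$. The number of different $\eta'$ is
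$$\prod_t\binom{ue'_t+e_t-1}{e_t}\geqslant\prod_t\binom{ue'_t}{e'_t}\geqslant u^i,$$
which gives the claim. ∎

## B.2 Primitive groups

The following lemma is in essence Cameron's [Cam86]. We derive the form that we need.

**Lemma B.2.** *There is an absolute constant $C_0$ such that $\sum_{g\in P}2^{-\operatorname{len}g}\leqslant C_0$ for every primitive group $P\leqslant S_b$ not containing $A_b$.*

*Proof.* We may assume that $b$ is large. We use two published results.

- By theorems of Bochert and Babai ([DM96], §§5.3–5.4), every non-identity element of $P$ moves at least $c\sqrt b$ points, for an absolute $c>0$.
- By [Mar02], Theorem 1.1, apart from four Mathieu groups, either $|P|\leqslant b^{1+\log_2b}$, or $P\leqslant S_a\wr S_l$ acting on $l$-tuples of $t$-subsets of $\{1,\dots,a\}$, with $b=\binom at^l$.

In the second alternative we may take $t\leqslant a/2$, and $tl\geqslant2$ since $P$ does not contain $A_b$. If $tl\geqslant3$, then $a=O(b^{1/3})$ and $l\leqslant\log_2b$. So unless $tl=2$ we have $\ln|P|=o(\sqrt b)$, and the sum tends to 1.

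If $(t,l)=(2,1)$, there are at most $a^s$ elements of $S_a$ that move $s$ points, and each moves at least $s(a-2)/2$ pairs.

If $(t,l)=(1,2)$, the action is on an $a\times a$ grid. At most $(2a)^s$ elements of $S_a\times S_a$ move $s$ lines, and each moves at least $sa/2$ points. The other $a!^2$ elements fix at most $a$ points each.

In both cases the sum again tends to 1. ∎

We take $C_0\geqslant6!$, so that the bound also covers all groups of degree at most 6. For $M\geqslant2$ it implies $\sum_gM^{-\operatorname{len}g}\leqslant1+2C_0/M$.

## B.3 Finding the molecules

**Lemma B.3.** *Let $2\leqslant\ell\leqslant M$. Every $\Gamma\leqslant S_n$ has a subgroup $H$, depending only on $\Gamma$ and $\ell$, with*
$$Z(\Gamma)\leqslant Z(H)\exp(n^2q_\ell+Cn\ell/M)$$
*and the following structure.*

1. *There are disjoint $H$-invariant sets $\Omega_j$, outside which $H$ acts trivially. Each $\Omega_j$ is divided into $b_j$ molecules of size $k_j$, which $H$ permutes.*
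2. *The group induced on the set of all molecules contains $\prod_jA_{b_j}$.*
3. *Each molecule is divided into cells of fewer than $\ell$ balls. An element of $H$ that preserves a molecule preserves each of its cells.*

*Proof.* In each orbit of size at least $\ell$, take a maximal chain of $\Gamma$-invariant partitions. It has two consecutive members such that the parts of the finer have size less than $\ell$ and the parts of the coarser have size at least $\ell$. Call these parts *cells* and *blocks*. The stabilizer of a block acts primitively on its cells. A smaller orbit counts as one block with one cell.

Let $H_0$ be the subgroup that preserves every block. By Lemma B.1, applied to the blocks of size at least $\ell$, and by (B.3), we have $Z(\Gamma)\leqslant Z(H_0)e^{n^2q_\ell}$.

Start with $H=H_0$. Call a block *full* if it has $b\geqslant7$ cells and $H$ induces at least $A_b$ on them. As long as some remaining block $U$ is not full, replace $H$ by $H_{(U)}$ and discard $U$.

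The group $H$ stays normal in $H_0$, and $H_0$ is normal in $\Gamma$. So the action of $H$ on the cells of $U$ is subnormal in a primitive group. As $U$ is not full, this action is trivial, or has degree at most 6, or lies in a group covered by Lemma B.2. Lemma B.1, applied to the cells with $q_1=1/M$, gives
$$Z(H^U)\leqslant e^{|U|\ell/M}(1+2C_0/M).$$
By (B.2), all these steps together lose a factor of at most $e^{Cn\ell/M}$.

All remaining blocks are now full. Let $P$ be the group induced by $H$ on their cells, and $P_0$ the subgroup that is even on every block. It contains the commutator subgroup of $P$, so it projects onto each alternating group.

Scott's lemma [Sco80] states that a subdirect product of non-abelian finite simple groups is a direct product of full diagonal subgroups, over some partition of the factors. Thus the blocks fall into classes, and $P_0$ is a product of one diagonal $A_{b_j}$ for each class.

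Since $b_j\geqslant7$, every automorphism of $A_{b_j}$ is induced by $S_{b_j}$. So we can number the cells in such a way that $P_0$ acts identically on all the blocks of a class. Then so does $P$, because it normalizes $P_0$, and $A_{b_j}$ has trivial centralizer in $S_{b_j}$.

Let $\Omega_j$ be the union of the $j$th class, and let a molecule be the union of its cells that have a given number. Each cell is the intersection of a molecule with a block, which gives property 3. ∎

## B.4 Proof of Theorem 4.1

Apply Lemma B.3 with $\ell=\lceil\ln n\rceil$. We have $q_\ell=h^{-\ell}$ and $n\leqslant h^{\ell/2}$, so $nq_\ell\leqslant h^{-1/2}$. Hence $0\leqslant\ln Z(\Gamma)-\ln Z(H)\leqslant Cn/\sqrt h$.

**Step 1: discarding the dilute sets.** Call $\Omega_j$ *dense* if $k_j<\ell$ and $b_j>\ell h^{k_j/2}$, and *dilute* otherwise. For a dilute set put $q=q_{\min(k_j,\ell)}$.

If $k_j\geqslant\ell$, then $b_jq\leqslant h^{-1/2}$. If $k_j<\ell$, then $\lfloor M/k_j\rfloor\geqslant\max(h,\,h\ell/(2k_j))$, and so $q\leqslant(2k_j/\ell)h^{-k_j}$. In both cases $b_j^2q\leqslant2|\Omega_j|/\sqrt h$. By Lemma B.1 and property 3,
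$$\ln Z(H^{\Omega_j})\leqslant|\Omega_j|\ell/M+b_j^2q\leqslant3|\Omega_j|/\sqrt h .$$
Let $H_1$ be the pointwise stabilizer in $H$ of all the dilute sets. By (B.2), $0\leqslant\ln Z(H)-\ln Z(H_1)\leqslant3n/\sqrt h$. From now on $j$ runs over the dense sets.

**Step 2: moving three molecules.** We claim that for any three molecules of a dense set, some element of $H_1$ permutes them cyclically and fixes every other ball.

Choose a prime $p$ with $\ell<p\leqslant2\ell$. It is odd, and $b_j>4\ell\geqslant2p$. By property 2, for any $p$ molecules of $\Omega_j$ there is a $g\in H$ that permutes them cyclically and preserves all other molecules. By property 3, $g^{\ell!}$ fixes every ball outside these $p$ molecules. It still permutes them cyclically, and it lies in $H_1$.

Now we use the classical commutator argument of Bochert. Take two such elements $g,g'$ whose supports meet in a single molecule $U$. Then $gg'g^{-1}g'^{-1}$ fixes every ball outside $U\cup gU\cup g'U$, and permutes these three molecules cyclically. Its conjugates under $H$ lie in the normal subgroup $H_1$, and they give the claim.

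**Step 3: the wreath products.** Declare two molecules of each dense set *spare*, and the others *ordinary*. Let $H_2\leqslant H_1$ be the subgroup that preserves each spare molecule, and $H_3$ the subgroup that fixes them pointwise. Then
$$[H_1:H_3]\leqslant\prod_j(b_j\,k_j!)^2,\qquad[H_2:H_3]\leqslant\prod_jk_j!^2 .$$

By Step 2, $H_3$ induces at least $\prod_jA_{b_j-2}$ on the ordinary molecules. In each dense set, identify the ordinary molecules with one of them by means of elements of $H_3$. Let $N_j$ be the group induced on that molecule by its stabilizer in $H_3$. With these identifications,
$$H_3\leqslant\Gamma^*\triangleq\prod_jN_j\wr S_{b_j-2}.$$

To bound the index, take an ordinary molecule $U$ of $\Omega_j$ and any $\alpha\in N_j$. Some $g\in H_3$ preserves $U$ and acts on it as $\alpha$. Let $t$ be the element from Step 2 that cycles $U$ and the two spare molecules of $\Omega_j$. The commutator $gtg^{-1}t^{-1}$ fixes every ball outside these three molecules, and preserves each of them. It acts on $U$ as $\alpha$, because $g$ fixes $t^{-1}U$ pointwise.

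So the group that $H_2$ induces on the balls of the ordinary molecules contains $\prod_jN_j^{b_j-2}$, as well as $H_3$. It therefore contains $\prod_jN_j\wr A_{b_j-2}$. Comparing orders gives $[\Gamma^*:H_3]\leqslant\prod_j2\,k_j!^2$.

We now apply (B.2) to $H_3\leqslant H_1$ and to $H_3\leqslant\Gamma^*$. Since $k_j<b_j$ and $b_j\geqslant\sqrt h\geqslant4$,
$$|\ln Z(\Gamma^*)-\ln Z(H_1)|\leqslant2\sum_j\ln(b_j\,k_j!)\leqslant2\sum_j|\Omega_j|\frac{\ln b_j}{b_j}\leqslant n\frac{\ln h}{\sqrt h}.$$
Together with Step 1 and (B.1), this proves (4.1). Finally, $b_j-2\geqslant\frac12\ell h^{k_j/2}$, as the statement requires. ∎

## B.5 Proof of Theorem 4.2

We first show that every group $P$ of degree at most $n$ with no 3-cycle satisfies
$$\sum_{g\in P}M^{-\operatorname{len}g}\leqslant\exp\big(C(n/M+n^2/M^2)\big). \tag{B.4}$$
The left side is $Z(P)$ for one column of $M$ bins. Apply Lemma B.3 with $\ell=2$. The cells are single balls, so $H$ acts faithfully on the molecules. If some $k_j$ were 1, property 2 would give a 3-cycle. So all $k_j\geqslant2$, and Lemma B.1 gives $Z(H)\leqslant e^{n^2q_2}$. As $q_2\leqslant9/M^2$, (B.4) follows.

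Now let $\Gamma$ be arbitrary. It permutes the sets $\Lambda_j$, with kernel $\Gamma_0$, and each $\Lambda_j$ has one element or at least three. Apply Lemma B.1 with $q_1=M^{-1}$ for the singletons and $q_3$ for the other sets. Since $M\geqslant33$, we have $q_3\leqslant M^{-2}$. Therefore
$$Z(\Gamma_0)\leqslant Z(\Gamma)\leqslant Z(\Gamma_0)\sum_{g\in P}M^{-\operatorname{len}g},$$
where $P$ is $\Gamma/\Gamma_0$ acting on the singletons together with two copies of the family of larger sets. This action is faithful and has degree at most $n$.

Suppose that some $g\in\Gamma$ acts there as a 3-cycle. Moving a larger set would move at least four points. So $g$ preserves all the larger sets and cycles three singletons. Then $g^2$ is even on each larger set. Multiplying it by an element of $\prod_j\operatorname{Alt}(\Lambda_j)$ gives a 3-cycle of $\Gamma$ on three singletons, contrary to the definition of the $\Lambda_j$.

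So (B.4) applies to $P$, and (B.1) gives (4.2). ∎

# Bibliography

[BP94] L. Babai and L. Pyber. Permutation groups without exponentially many orbits on the power set. *J. Combin. Theory Ser. A* 66, 1994.

[Cam86] P. J. Cameron. Regular orbits of permutation groups on the power set. *Discrete Math.* 62, 1986.

[CCA11] A. Cichocki, S. Cruces and S. Amari. Generalized alpha-beta divergences and their application to robust nonnegative matrix factorization. *Entropy* 13, 2011.

[Csi96] I. Csiszár. MaxEnt, mathematics, and information theory. In *Maximum Entropy and Bayesian Methods*, Kluwer, 1996.

[DM96] J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.

[FT20] J. Falque and N. M. Thiéry. Classification of P-oligomorphic groups, conjectures of Cameron and Macpherson. Preprint, 2020.

[Jay82] E. T. Jaynes. On the rationale of maximum-entropy methods. *Proc. IEEE* 70, 1982.

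[Joy86] A. Joyal. Foncteurs analytiques et espèces de structures. In *Combinatoire énumérative*, Lecture Notes in Math. 1234, 1986.

[Kor26] J. Korbel. Foundations of entropy in complex systems. arXiv:2606.16312, 2026.

[KPS07] J. Kempe, L. Pyber and A. Shalev. Permutation groups, minimal degrees and quantum computing. *Groups Geom. Dyn.* 1, 2007.

[Mar02] A. Maróti. On the orders of primitive groups. *J. Algebra* 258, 2002.

[Niv09] R. K. Niven. Combinatorial entropies and statistics. arXiv:0902.3038, 2009.

[OG16] K. N. Oikonomou and P. D. Grünwald. Explicit bounds for entropy concentration under linear constraints. *IEEE Trans. Inform. Theory* 62, 2016.

[Oik17] K. N. Oikonomou. Generalized entropy concentration for counts. arXiv:1611.00297.

[Oik24] K. N. Oikonomou. A generalization of relative entropy to count vectors and its concentration property. arXiv:2404.15867, 2024.

[Pól37] G. Pólya. Kombinatorische Anzahlbestimmungen für Gruppen, Graphen und chemische Verbindungen. *Acta Math.* 68, 1937.

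[Sco80] L. L. Scott. Representations in characteristic $p$. *Proc. Sympos. Pure Math.* 37, 1980.

[Ver12] A. M. Vershik. Totally nonfree actions and the infinite symmetric group. *Moscow Math. J.* 12, 2012.
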